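# Doubly Exponential Limits on the Control of Bounded Jacobian Discrete-Time Systems via Recursive Interval Framers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how tight closed-loop intervals can be when a framer and a controller are designed together. We consider fully actuated discrete-time (DT) plants with $n$ states that an output injection of moderate gain turns into a Euclidean contraction of rate $\lambda\le 1/2$. The initial state and the noise have a common bound $\delta$. Framers are recursive: they propagate bounds on $N\ge n$ linear coordinates one step at a time, and may choose new coordinates at every step. We show that a static feedback always keeps some framer bounded, with a width at most doubly exponential in a power of $n$. This holds even for plants on which every such framer of subexponential order diverges under zero input. Our main result is that the double exponential is unavoidable. Whenever $q=\lambda\sqrt{n/\log N}$ exceeds a constant multiple of $\log n$, some smooth plant forces a width of $\exp(\exp(cq))\delta$ on every recursive framer and every causal controller, although its true state can be held within $O(n^{5/2})\delta$.

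## I. Introduction

Interval observer-based control certifies an uncertain plant indirectly. An auxiliary system, the framer, encloses the unmeasured state, and the controller keeps the framer bounded [1]–[3]. The value of this certificate depends on how tight the closed-loop intervals are.

For bounded Jacobian DT systems, the work in [2] designs an observer first and a static feedback second. The work in [1] keeps this order, adds controller dynamics, and reports tighter intervals in simulation. The framer can also be enriched, by fixed or time-varying coordinate changes [4], [5], or by the redundant and evolving facet directions used in reachability analysis [6]–[8]. These works do not determine how much all this freedom can achieve.

On the negative side, boxes in fixed coordinates can grow under a contraction. This is the wrapping effect [9], of which [10] gives a recent nonlinear example. Moreover, polytopic Lyapunov functions for stable switched linear systems can need arbitrarily many facets [11]. Neither fact settles our question, because the controller of a known nonlinear plant chooses *where* the dynamics are evaluated. It thereby influences the framer width, much as in the dual effect of stochastic control [12]. A lower bound must therefore hold at every operating point and in every coordinate system.

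*Contributions.* For fully actuated plants that are contractions after output injection (Assumption 1), and recursive framers (Definition 2), we prove three results.

1. A joint design with static feedback always attains a bounded, at most doubly exponential, width (Theorem 1).
2. If $\lambda\sqrt{n/\log N}$ exceeds a constant multiple of $\log n$, the worst-case optimal width is at least doubly exponential in this quantity, whatever the controller (Theorem 2).
3. The observer-first step can be infeasible when joint design is feasible (Proposition 3).

We know of no earlier lower bound of this order that allows the designer to choose both the inputs and the coordinates.

The upper bound uses the affine approximation theorem of Bates et al. [13], in the quantitative form of Hytönen and Naor [14]. The construction closest to our lower bound is the example in [15, Section 2.2], obtained with Fefferman, which is $\epsilon$-far from affine over about $n/\epsilon^2$ dyadic scales. We need many more scales, and an enlargement of polytopes that can be iterated. Using a three-dimensional field whose divergence has one sign is an idea from the example of Preiss and Tišer [16]. The Gaussian volume estimate for polytopes with few facets is classical; see [17].

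## II. Preliminaries

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbb B$ the closed Euclidean unit ball. $J_h$ and $\operatorname{Lip}(h)$ denote the Jacobian and the Lipschitz constant of $h$. Logarithms are natural and $n\ge2$. The constants $c_0,c_1,\dots$, and those in $O(\cdot)$, are positive and absolute.

**Definition 1** (Disc and Slice). For a given even integer $b$, a *disc* is a closed Euclidean ball of a $b/2$-dimensional affine subspace. An *$N$-slice* around the disc is a subset of that subspace that contains the disc and is defined by at most $2N$ non-strict affine inequalities.

**Proposition 1** (Affine Approximation [14, Theorem 2], Hilbert case). Let $\phi:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, $\epsilon\in(0,1/2]$ and $R_0>0$. There is a ball $x^\star+R\mathbb B\subseteq R_0\mathbb B$, with $R\ge R_0\exp(-\epsilon^{-c_0n})$, on which $\phi$ is within $\epsilon R$ of an affine map.

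**Proposition 2** (Standard Tools [18], [19]).

(a) (Golden–Thompson) For symmetric $S,\Delta$, we have $\operatorname{tr}e^{S+\Delta}\le\operatorname{tr}(e^Se^\Delta)$.

(b) (Sauer) From $m$ points in $\mathbb R^b$, $b\ge4$, single polynomial inequalities of degree at most two cut out at most $(m+1)^{b^2}$ subsets.

(c) (Local Lemma) Suppose each of finitely many events has probability at most $1/(ed)$ and is mutually independent of all but at most $d-1$ others. Then with positive probability none occurs.

## III. Problem Formulation

***System Assumptions.*** Consider the plant of [1] with full actuation:
$$x_{k+1}=f(x_k)+u_k+w_k,\qquad y_k=g(x_k)+v_k. \tag{1}$$
Here $u_k\in\mathbb R^n$, $x_0,w_k\in\mathcal W\triangleq[-\delta,\delta]^n$ and $v_k\in\mathcal V\triangleq[-\delta,\delta]^l$, where $l\le n$ and $\delta>0$ is fixed. Our lower bound holds for all inputs, so it also applies when $u_k$ is replaced by $Bu_k$.

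**Assumption 1.** The maps $f,g$ are known and differentiable with bounded Jacobians. For some gain $L$ with $\|L\|\le n$ and $\operatorname{Lip}(Lg)\le n$, the map $\phi\triangleq f-Lg$ satisfies $\operatorname{Lip}(\phi)\le\lambda\le1/2$.

**Definition 2** (Recursive Framer). A *recursive framer of order $N\ge n$* computes $T_k\in\mathbb R^{N\times n}$ and $\underline z_k,\overline z_k\in\mathbb R^N$ from past inputs and outputs, by an arbitrary rule. The sets $P_k\triangleq\{x:\underline z_k\le T_kx\le\overline z_k\}$ must satisfy $P_0\supseteq\mathcal W$ and
$$P_{k+1}\supseteq\{f(x)+u_k+w:\ x\in P_k,\ y_k-g(x)\in\mathcal V,\ w\in\mathcal W\}. \tag{2}$$

Condition (2) says that correctness, $x_k\in P_k$, follows by induction from the current bounds alone. The framers of [1], [2] satisfy it with $T_k=I_n$, for every gain and decomposition.

A *design* is a recursive framer together with any causal controller. Its *cost* is the supremum of $\operatorname{diam}(P_k)/\delta$ over time, initial states and noise. For boxes, the diameter and the interval width of [1] agree within a factor $\sqrt n$.

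**Problem 1.** Estimate $\Gamma(n,N,\lambda)$, the supremum over plants satisfying Assumption 1 of the infimal cost of a design of order $N$.

As a benchmark, consider the point observer
$$\hat x_{k+1}=f(\hat x_k)+u_k+L(y_k-g(\hat x_k)),\qquad \hat x_0=0. \tag{3}$$
If $y_k=g(x)+v$ with $v\in\mathcal V$, and $w\in\mathcal W$, then
$$f(x)+u_k+w-\hat x_{k+1}=\phi(x)-\phi(\hat x_k)+(w-Lv),\qquad \|w-Lv\|\le2n^{3/2}\delta. \tag{4}$$

**Remark 1.** By (4), $\|x_k-\hat x_k\|\le4n^{3/2}\delta$, and $u_k=-f(\hat x_k)$ gives $\|x_k\|=O(n^{5/2})\delta$. Boxes drawn around these error balls contain the state but need not satisfy (2). Thus $\Gamma$ measures the price of recursive interval propagation, and our lower bounds do not apply to framers that propagate Euclidean balls.

## IV. Limits of Joint Framer and Control Design

Our argument has three steps.

**(i) Steering the Framer.** We keep the framer inside a ball on which $\phi$ is almost affine, and adapt its coordinates to that affine map.

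**(ii) Constructing an Expanding Map.** We build a Lipschitz map that enlarges slices at every location and at exponentially many scales.

**(iii) Establishing the Closed-Loop Bound.** We connect rescaled copies of this map in a cycle, so that the width doubles at each step.

### A. A Joint Design with Static Feedback

**Lemma 1** (Contractive Intervals). Let $M\in\mathbb R^{n\times n}$ with $\|M\|\le0.52$. Let $(N,\varrho)$ be $(n,4^n)$ or $(n\lceil2\log n\rceil,\sqrt n)$. There is a set $\Omega=\{x:-\pi\le Tx\le\pi\}$, with $T\in\mathbb R^{N\times n}$, such that $\mathbb B\subseteq\Omega\subseteq\varrho\mathbb B$ and $M\Omega\subseteq0.8\,\Omega$.

*Proof.* In the first case, take an orthogonal $T$ such that $TMT^\top$ is in real Schur form, with $m$ diagonal blocks of size at most two. Set $\pi_i=4^{m-j}$ for $i$ in block $j$. Row $i$ of $TMT^\top$ has norm at most $0.52$ and is supported on blocks $j,\dots,m$. On these blocks, $\pi$ has norm at most $\sqrt{32/15}\,\pi_i$. The claim follows from Cauchy–Schwarz, $\pi_i\ge1$ and $\|\pi\|\le4^n$.

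In the second case, let $m=\lceil2\log n\rceil$ and $\Omega=\{x:\|(M/0.8)^jx\|_\infty\le1,\ 0\le j<m\}$. Then $\mathbb B\subseteq\Omega\subseteq\sqrt n\,\mathbb B$. Since $0.65^m\sqrt n\le1$, points of $\Omega$ also satisfy the constraint for $j=m$, which gives $M\Omega\subseteq0.8\,\Omega$. ∎

**Theorem 1.** Under Assumption 1, there is a design of order $n$ with cost at most $\exp(\exp(O(n^2)))$. There is also one of order $n\lceil2\log n\rceil$ with cost at most $\exp(\exp(O(n\log n)))$. In both, the controller is a static function of the center of $P_k$, and the same bounds hold for $\sup_k\max_{x\in P_k}\|x\|/\delta$.

*Proof.* Take either pair $(N,\varrho)$ of Lemma 1. Apply Proposition 1 to $\phi$ with
$$\epsilon=\frac1{60n\varrho},\qquad R_0=60n^{5/2}\varrho\,\delta\exp(\epsilon^{-c_0n}).$$
Comparing antipodal points of the resulting ball shows that the linear part $M$ of the affine map has $\|M\|\le1/2+\epsilon\le0.52$. Let $\Omega$ be given by Lemma 1, and put $r=R/(3n\varrho)$. Then $2\epsilon R=r/10$ and $2n^{3/2}\delta\le r/10$. Use (3) with
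$$u_k=x^\star-f(\hat x_k),\qquad P_0=\mathcal W,\qquad P_k=\hat x_k+r\Omega\quad(k\ge1).$$

We prove (2) and $P_{k+1}\subseteq x^\star+R\mathbb B$ together by induction. For $k=0$, the vector in (4) has norm at most $\sqrt n\delta/2+r/10\le r$. For $k\ge1$, the affine approximation is valid on $P_k$, so this vector lies in
$$rM\Omega+(2\epsilon R+r/10)\mathbb B\subseteq r\Omega .$$
This proves (2). Next, $x_k\in P_k$ gives $\|x_k-\hat x_k\|\le\varrho r$. Hence $\hat x_{k+1}-x^\star=L(y_k-g(\hat x_k))$ has norm at most $n\varrho r+r/20$, and
$$P_{k+1}\subseteq x^\star+3n\varrho r\,\mathbb B=x^\star+R\mathbb B\subseteq R_0\mathbb B .$$
Finally, $\log\log(2R_0/\delta)=O(n\log(n\varrho))$. ∎

**Remark 2.** The set point $x^\star$ depends on $\delta$. Theorem 1 asserts uniform boundedness at the given uncertainty level, and does not assert input-to-state stability.

### B. A Map That Expands at Many Scales

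Throughout this subsection, $b$ is an even integer larger than a sufficiently large absolute constant, and $p$ is an integer with
$$4\log b\le p\le b/3. \tag{5}$$

We will add up to $e^{p/3}$ layers of bumps, one for each scale. The difficulty is to prevent their Jacobians from accumulating. We control them through the potential
$$\Phi(M)\triangleq\operatorname{tr}e^{M^\top M}+e^{\nu\operatorname{tr}M^\top M},\qquad \nu\triangleq\frac p{4b}\le\frac1{12}.$$
Note that $\Phi(M)\le e^p$ implies $\|M\|^2\le p$ and $\operatorname{tr}M^\top M\le4b$. For a three-dimensional subspace $F\subset\mathbb R^b$, define the thin set
$$S_F\triangleq(F\cap e^{2p}\mathbb B)+(F^\perp\cap2\mathbb B).$$
The next lemma pays for a bump by a slight contraction spread over such a set.

**Lemma 2** (Local Perturbation). There is an absolute $\kappa\in(0,1)$ with the following property. For every $M\in\mathbb R^{b\times b}$ with $\Phi(M)\le e^p$, there are a three-dimensional subspace $F$ and an origin-centered ellipsoid $\mathcal E$. All semi-axes of $\mathcal E$ are at least $e^{-p}$, and $b/2$ of them are at least $\kappa^2/3$. If $M=0$, then $\mathcal E=\kappa^2\mathbb B$. For every $\theta\in\mathcal E$, some smooth $h=h_{M,\theta}:\mathbb R^b\to\mathbb R^b$ satisfies:

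(a) $h$ is supported in $S_F$, and $\|h\|$, $\|J_h\|$ and $\operatorname{Lip}(J_h)$ are at most 1;

(b) $h(x)\in\theta+\frac14\mathcal E$ whenever $\|x\|\le\kappa/8$;

(c) $\Phi(M+J_h(x))\le\Phi(M)+e^{p/2}$ for all $x$.

*Proof.* After orthogonal changes of coordinates in the domain and range, $M=\operatorname{diag}(\sigma_1,\dots,\sigma_b)$ with $\sigma_1\ge\dots\ge\sigma_b\ge0$. Let $F$ be spanned by the first three coordinate vectors, and set
$$\mu_i=e^{\sigma_i^2}+\nu e^{\nu\operatorname{tr}M^2}\in[1,e^p],\qquad\gamma_i=\min\{1,\sqrt{\mu_3/\mu_i}\},\qquad G=\operatorname{diag}(\gamma_i),$$
$$\mathcal E=\{\theta:\|\theta\|^2+\|G^{-1}M\theta\|^2\le\kappa^4\}.$$
The semi-axes are $\kappa^2(1+\sigma_i^2/\gamma_i^2)^{-1/2}\ge\kappa^2(1+pe^p)^{-1/2}\ge e^{-p}$. For $i>b/2$ we have $\gamma_i=1$ and $\sigma_i^2\le8$, so these semi-axes are at least $\kappa^2/3$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $z=(z',z'')\in\mathbb R^3\times\mathbb R^{b-3}$, let
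$$\omega(z)=\frac{\chi(\|z''\|)^2}{1+\|z'\|^2},\qquad Z(z)=\chi(e^{-p}\|z'\|)\,\omega(z)\,(z',0),\qquad\beta(z)=\chi(2\|z\|).$$
The maps $Z,\beta$ and their first two derivatives are $O(1)$ in operator norm. Where $\|z'\|\le e^p$, differentiation gives
$$\operatorname{div}Z=\Big(3-\frac{2\|z'\|^2}{1+\|z'\|^2}\Big)\omega\ge\omega,\qquad\|J_Z\|_F^2+\|\nabla\beta\|=O(\omega). \tag{6}$$
Indeed, the $z'$-derivative of $Z$ has rank at most three and norm $O(\omega)$. The $z''$-derivative has rank at most one and norm $O(\sqrt\omega)$. Also, $\omega\ge1/2$ on the support of $\beta$. Where $\|z'\|>e^p$, we have instead
$$|\operatorname{div}Z|+\|J_Z\|_F^2=O(e^{-2p}),\qquad\nabla\beta=0. \tag{7}$$

If $\sigma_3\ge1$, put $\iota=1$ and $A=\operatorname{diag}(\gamma_1/\sigma_1,\gamma_2/\sigma_2,\gamma_3/\sigma_3,0,\dots,0)$. Otherwise, put $\iota=0$ and $A=0$. In both cases $\|A\|\le1$ and $G^{-1}MAZ=\iota Z$. Define
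$$h(x)=\beta(Gx)\,\theta-\kappa AZ(Gx).$$
Since $e^{-p/2}\le\gamma_i\le1$, with $\gamma_i=1$ for $i\ge3$, property (a) holds for small $\kappa$.

If $\|x\|\le\kappa/8$, then $\beta(Gx)=1$ and $\|Z(Gx)\|\le\kappa/8$. The quadratic form defining $\mathcal E$ is therefore at most $\kappa^4/32$ at $\kappa AZ(Gx)$. This proves (b).

For (c), evaluate all fields at $z=Gx$, and write $J_h=YG$ with
$$Y=\theta\nabla\beta^\top-\kappa AJ_Z,\qquad X\triangleq G^{-1}MY=G^{-1}M\theta\,\nabla\beta^\top-\kappa\iota J_Z .$$
Then $(M+J_h)^\top(M+J_h)=M^2+\Delta$, where
$$\Delta=MJ_h+J_h^\top(M+J_h)=GHG,\qquad H\triangleq X+X^\top+Y^\top Y.$$
The matrix $Y$ has rank at most four, so $\Delta$ has rank at most eight. For small $\kappa$, we have $\|Y\|\le1$ and $\|\Delta\|\le1$. Consequently, $|\nu\operatorname{tr}\Delta|\le1$ and $(\nu\operatorname{tr}\Delta)^2\le\nu\operatorname{tr}\Delta^2$. Proposition 2(a) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ now give
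$$\Phi(M+J_h)-\Phi(M)\le\sum_i\mu_i(\Delta+\Delta^2)_{ii}\le\sum_i\mu_i\gamma_i^2\,(H+H^2)_{ii}.$$

The weights $\mu_i\gamma_i^2$ are at most $\mu_3$, with equality for $i\le3$. Only the first three rows of $J_Z$ are nonzero, so the term linear in $J_Z$ equals $-2\kappa\iota\mu_3\operatorname{div}Z$. The remaining terms are at most $\mu_3(2\kappa^2\|\nabla\beta\|+\|Y\|_F^2+\|H\|_F^2)$. Thus
$$\Phi(M+J_h)-\Phi(M)\le\mu_3\Big(-2\kappa\iota\operatorname{div}Z+O(\kappa^2)\big(\|J_Z\|_F^2+\|\nabla\beta\|\big)\Big). \tag{8}$$

Suppose $\sigma_3\ge1$. For small $\kappa$, the right side of (8) is nonpositive in the region of (6). In the region of (7), it is $O(e^{-p})$.

Suppose $\sigma_3<1$. Then $\operatorname{tr}M^2\le2p+b\le2b$, so $\mu_3\le e+\nu e^{p/2}\le e^{p/2}$. The bracket in (8) is at most 1 for small $\kappa$. This proves (c). ∎

We next place bumps with disjoint supports, so that every large slice reaches a bump for each $\theta$ in a net of $\mathcal E$. Let $\mathcal L=\tau\mathbb Z^b$ with $\tau=\kappa/(16\sqrt b)$. Tile $\mathbb R^b$ by a grid of cubes $\alpha$ of side $e^{3p}$, and write $3\alpha,4\alpha$ for their concentric dilates. Suppose that each cube has a three-dimensional subspace $F_\alpha$ and a set $\Theta_\alpha$ of at most $9^b$ labels.

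A *site* is a triple $(\alpha,\theta,\zeta)$ with $\theta\in\Theta_\alpha$ and $\zeta\in\mathcal L\cap3\alpha$. Its *footprint* is $\zeta+S_{F_\alpha}\subseteq4\alpha$. A *test* for $\alpha$ is a subset of $\mathcal L\cap3\alpha$ that has at least $c_1^b$ points and is cut out by at most $e^b$ polynomial inequalities of degree at most two.

**Lemma 3** (Placement). For a suitable absolute $c_1$, there is a family of sites with pairwise disjoint footprints and the following property. For every $\alpha$, every $\theta\in\Theta_\alpha$ and every test $\mathcal T$ for $\alpha$, it contains a site $(\alpha,\theta,\zeta)$ with $\zeta\in\mathcal T$.

*Proof.* Call two sites neighbors if their footprints meet. A neighbor $(\alpha',\theta',\zeta')$ of $(\alpha,\theta,\zeta)$ has $4\alpha\cap4\alpha'\ne\emptyset$. This leaves at most $9^b$ choices for each of $\alpha'$ and $\theta'$.

Moreover, $\zeta'-\zeta\in S_{F_\alpha}+S_{F_{\alpha'}}$. This set lies within distance 4 of a ball of radius $2e^{2p}$ and dimension at most six. It is therefore covered by $(5e^{2p})^6\le5^6e^{4b}$ balls of radius 5. Each of these contains at most $\operatorname{vol}(6\mathbb B)/\tau^b=e^{O(b)}$ lattice points. Hence every closed neighborhood has at most $d\triangleq c_2^b$ sites.

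Mark the sites independently with probability $1/d$, and keep each marked site that has no marked neighbor. The kept footprints are disjoint, and each site is kept with probability at least $1/(ed)$.

Fix $\alpha,\theta,\mathcal T$. Among the corresponding sites, a greedy choice finds at least $c_1^b/d^2$ with disjoint closed neighborhoods. These are kept independently. With $c_1=12c_2^3$, the probability that none is kept is at most
$$\exp\big(-c_1^b/(ed^3)\big)\le\exp(-4^b).$$

The set $\mathcal L\cap3\alpha$ has at most $e^{2b^2}$ points. By Proposition 2(b), there are at most $9^b\exp(3b^4e^b)\le\exp(3^b)$ pairs $(\theta,\mathcal T)$. So the event that some pair fails for $\alpha$ has probability at most $\exp(3^b-4^b)$.

This event depends on finitely many marks, all belonging to cubes within four grid steps of $\alpha$ in each coordinate. It is thus mutually independent of all but $17^b-1$ other such events. By Proposition 2(c), any finite collection of these events can be avoided. Compactness of the space of markings gives a marking that avoids them all. ∎

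For $N\ge2$ with $2N+3\le e^b$, define
$$s\triangleq c_1^2,\qquad r\triangleq s\sqrt{2\log(16N)/b},\qquad K\triangleq2^{10p}. \tag{9}$$

**Lemma 4** (Expansion). For every integer $1\le m\le e^{p/3}$, there is a smooth $\sqrt p$-Lipschitz map $\psi:\mathbb R^b\to\mathbb R^b$ with the following property. Let $\rho\in\{1,K,\dots,K^{m-1}\}$, and let $Q$ be any $N$-slice around any disc of radius $r\rho$. Then the closed convex hull of $\psi(Q)$ contains a disc of radius $\kappa^2\rho/12$.

For $m=1$, the map $\psi$ is also 1-Lipschitz, is bounded by 1, and has a zero. In this case, for every unit vector $a$, some $x\in Q$ within $2s$ of the center of the disc satisfies $a^\top\psi(x)\ge\kappa^2/4$.

*Proof. Construction.* Let $\rho_t=K^{m-t}$ and $\psi_0=0$. We build $\psi_1,\dots,\psi_m=\psi$ while maintaining
$$\Phi(J_{\psi_t}(x))\le b+1+t(e^{p/2}+1)\le e^p\quad\text{for all }x. \tag{10}$$
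The second inequality follows from (5), and the first is an equality for $t=0$.

Given $\psi_{t-1}$, put $M_\alpha=J_{\psi_{t-1}}(\rho_tx_\alpha)$, where $x_\alpha$ is the center of $\alpha$. Lemma 2 provides $F_\alpha$ and $\mathcal E_\alpha$. By volume comparison, there is a set $\Theta_\alpha\subset\mathcal E_\alpha$ of at most $9^b$ points with $\mathcal E_\alpha\subseteq\Theta_\alpha+\frac14\mathcal E_\alpha$. Summing over the locally finite family of sites from Lemma 3, set
$$\psi_t(x)=\psi_{t-1}(x)+\rho_t\sum_{(\alpha,\theta,\zeta)}h_{M_\alpha,\theta}(x/\rho_t-\zeta).$$

The supports are disjoint, so layer $t$ has size at most $\rho_t$ and its Jacobian is $\rho_t^{-1}$-Lipschitz. It follows that $\operatorname{Lip}(J_{\psi_{t-1}})\le2/(K\rho_t)$, and hence
$$\|J_{\psi_{t-1}}(x)-M_\alpha\|\le4e^{3p}\sqrt b/K\le e^{-3p}\quad\text{when }x/\rho_t\in4\alpha. \tag{11}$$

Outside the supports, the Jacobian is unchanged. On a support, $J_{\psi_t}$ is within $e^{-3p}$ of a matrix $M_\alpha+J_h$ whose potential is at most $\Phi(M_\alpha)+e^{p/2}\le e^p$. Such a perturbation changes each squared singular value by at most $3\sqrt p\,e^{-3p}$. It multiplies $\Phi$ by at most $\exp(p^{3/2}e^{-3p})$, and so adds at most 1. This proves (10), and with it $\operatorname{Lip}(\psi)\le\sqrt p$.

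*Expansion.* Let $\rho=\rho_t$, and rescale the domain and range so that $\rho_t=1$. Let the disc have center $x^\circ\in\alpha$ and direction space $E$. Fix a unit vector $a$, and put
$$\eta=\max_{\theta\in\mathcal E_\alpha}a^\top\theta\ge e^{-p},\qquad Q_a=\{\xi\in E:\ x^\circ+\xi\in Q,\ \|\xi\|\le2s,\ a^\top M_\alpha\xi\ge0\}.$$

Consider a centered Gaussian vector in $E$ with covariance $(s^2/b)I$. It violates each inequality of $Q-x^\circ$ with probability at most $e^{-r^2b/(2s^2)}=1/(16N)$. It violates the norm bound with probability at most $1/8$, by Markov's inequality, and the sign condition with probability at most $1/2$. Thus $Q_a$ has Gaussian measure at least $1/4$, and its volume in $E$ is at least $\frac14(2\pi s^2/b)^{b/4}$.

The ball $E^\perp\cap\frac\kappa{16}\mathbb B$ contains a cube of side $\tau$. Therefore the set
$$\tilde Q=x^\circ+Q_a+\big(E^\perp\cap\tfrac\kappa{16}\mathbb B\big)$$
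has volume at least $s^{b/2}\tau^b=c_1^b\tau^b$. By averaging, some translate of $\tilde Q$ by a vector in $[0,\tau)^b$ contains at least $c_1^b$ lattice points. This translate lies in $3\alpha$ and is defined by at most $2N+3$ inequalities of degree at most two. Its lattice points therefore form a test.

Choose $\theta\in\Theta_\alpha$ with $a^\top\theta\ge3\eta/4$. The translation has length at most $\kappa/16$. So Lemma 3 gives a site $(\alpha,\theta,\zeta)$ of layer $t$ and a point $x\in x^\circ+Q_a$ with $\|x-\zeta\|\le\kappa/8$. At this point:

- layer $t$ contributes at least $\eta/2$ to $a^\top\psi(x)$, by Lemma 2(b);
- $a^\top(\psi_{t-1}(x)-\psi_{t-1}(x^\circ))\ge-2se^{-3p}$, by (11) and the sign condition;
- the later layers have total size at most $2/K$.

Since $2se^{-3p}+2/K\le e^{-p}/4$, we obtain
$$a^\top\big(\psi(x)-\psi_{t-1}(x^\circ)\big)\ge\eta/4. \tag{12}$$
As $a$ was arbitrary, the closed convex hull of $\psi(Q)$ contains $\psi_{t-1}(x^\circ)+\frac14\mathcal E_\alpha$. This ellipsoid contains a disc of radius $\kappa^2/12$.

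For $m=1$, we have $M_\alpha=0$ and $\eta=\kappa^2$. The additional claims follow from Lemma 2(a), from (12), and from the fact that $\psi$ vanishes on the boundary of each kept footprint. ∎

### C. The Closed-Loop Lower Bound

Consecutive scales in Lemma 4 differ by the factor $K=2^{10p}$. We fill these gaps with $10p$ rescaled copies of $\psi$.

**Theorem 2.** There are absolute constants $c_3,c_4$ such that the following holds. Let $\lambda\in(0,1/2]$ and $N\ge n$ satisfy
$$q\triangleq\lambda\sqrt{n/\log N}\ge c_3\log n .$$
Let $C\in\mathbb R^{l\times n}$, with $l\le n/2$, and $L\in\mathbb R^{n\times l}$ be arbitrary. Then there is a smooth $\lambda$-Lipschitz map $\phi$, with $\phi(0)=0$, for which the plant $f(x)=LCx+\phi(x)$, $g(x)=Cx$ has the following property. Under every design of order $N$, along the run with $x_0=0$ and zero noise,
$$\operatorname{diam}(P_k)\ge2^k\delta\qquad\text{for all }0\le k\le e^{c_4q}.$$

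*Proof.* Let $p=\lfloor c_5q\rfloor$, and let $b$ be the largest even integer not exceeding $n/(20p)$. For small $c_5$,
$$\frac bp\ge\frac n{40p^2}\ge\frac{\log N}{40c_5^2\lambda^2}.$$
We can therefore fix $c_5$ so that $3p\le b$, $2N+3\le e^b$ and, by (9),
$$24\,r\sqrt p\le\lambda\kappa^2. \tag{13}$$
For large $c_3$, we also have $p\ge4\log n\ge4\log b$, and $b$ is large enough for Section IV-B. Take $\psi$ from Lemma 4 with $m=\lfloor e^{p/3}\rfloor$.

Since $10pb\le n/2$, the kernel of $C$ contains mutually orthogonal $b$-dimensional subspaces $E_0,\dots,E_{10p-1}$. Identify each isometrically with $\mathbb R^b$, and let $x^j$ be the component of $x$ in $E_j$. Define
$$\phi(x)^{(j+1)\bmod10p}=\frac{\lambda\ell_j}{\sqrt p}\big(\psi(x^j/\ell_j)-\psi(0)\big),\qquad\ell_j=\frac{2^j\delta}r,\qquad0\le j<10p,$$
and let $\phi$ have no other components. By orthogonality, $\phi$ is $\lambda$-Lipschitz. Also, $C\phi=0$.

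We claim that for $k\le10pm$, the set $P_k$ contains a disc of radius $2^k\delta$ that is parallel to $E_{k\bmod10p}$ and on which $Cx=y_k$. For $k=0$ this follows from $P_0\supseteq\delta\mathbb B$ and $y_0=0$.

Suppose the claim holds at $k=j+10pt$, where $0\le j<10p$ and $t<m$. Let $Q$ be the intersection of $P_k$ with the affine hull of the disc. The map $x\mapsto x^j/\ell_j$ sends $Q$ to an $N$-slice around a disc of radius $rK^t$. On $Q$, the output $Cx$ equals $y_k$, and every block other than $x^j$ is constant. By (2), whatever the input $u_k$, the set $P_{k+1}$ contains $f(Q)+u_k$. This is a translate of
$$\Big\{\frac{\lambda\ell_j}{\sqrt p}\,\psi(x^j/\ell_j):x\in Q\Big\}\subset E_{(j+1)\bmod10p}.$$

The set $P_{k+1}$ is closed and convex. By Lemma 4 and (13), it contains a disc in the closed convex hull of $f(Q)+u_k$ with radius
$$\frac{\lambda\ell_j}{\sqrt p}\cdot\frac{\kappa^2K^t}{12}=\frac{\lambda\kappa^2}{12r\sqrt p}\,2^k\delta\ge2^{k+1}\delta .$$
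For $x\in Q$, we have $C(f(x)+u_k)=CLy_k+Cu_k=y_{k+1}$. So the new disc is consistent with the next output. This proves the claim, and $10pm\ge e^{p/3}\ge e^{c_4q}$ for a suitable $c_4$. ∎

The choice $C=[I_l\ \ 0]$, $L=2C^\top$ gives an open-loop unstable plant that satisfies Assumption 1. Theorems 1 and 2 then bound the quantity in Problem 1 from both sides.

**Corollary 1.** For an absolute $c_6$, all sufficiently large $n$, and $\lambda,N$ as in Theorem 2,
$$c_6\lambda\sqrt{n/\log N}\le\log\log\Gamma(n,N,\lambda)\le O(n^2).$$
The upper bound improves to $O(n\log n)$ when $N\ge n\lceil2\log n\rceil$.

**Remark 3** (Thresholds). Fix $\gamma\in(0,1/2)$. The cost is doubly exponential in a power of $n$ when $N=n$ and $\lambda=n^{-1/2+\gamma}$. The same is true when $\lambda=1/2$ and $n\le N\le\exp(n^{1-\gamma})$. Both ranges are sharp in the exponent.

- If $\lambda\le1/(2\sqrt n)$, then $\phi$ is $\frac12$-Lipschitz in the maximum norm. By (4), the boxes $\hat x_k+4n^{3/2}\delta[-1,1]^n$ form a recursive framer of polynomial cost.
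- If $N\ge9^n$, a $\frac14$-net of the unit sphere gives the facet normals of a polytope $\Omega$ with $\mathbb B\subseteq\Omega\subseteq\frac43\mathbb B$. By (4), the sets $\hat x_k+6n^{3/2}\delta\,\Omega$ form such a framer.

**Remark 4.** Theorem 1 uses static feedback, while Theorem 2 allows controllers of unlimited order with direct access to the outputs. Controller dynamics may thus help on particular plants, as reported in [1], but cannot remove the worst-case double exponential. Note that the hard dynamics in Theorem 2 are chosen after $C$ and lie in its kernel. They are detectable but not observable.

## V. Illustrative Example

The following plant shows that steering is essential in Theorem 1. Here the sensors may be chosen after the dynamics.

**Proposition 3.** There is an absolute $c_7$ such that, if $\lambda\in(0,1/2]$ and $n\le N\le\exp(c_7\lambda^2n)$, then some smooth $\lambda$-Lipschitz $f$ with $f(0)=0$ has the following property. For every output map $g(x)=Cx$ with $l\le n/2$, and every recursive framer of order $N$, the run with zero initial state, input and noise has $\operatorname{diam}(P_k)\ge2^k\delta$ for all $k\ge0$.

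*Proof.* Let $b=2\lfloor n/2\rfloor$ and $p=\lfloor b/3\rfloor$. For small $c_7$, Lemma 4 applies with $m=1$. Translate the domain of $\psi$ so that $\psi(0)=0$. For discs centered at the origin, the points supplied by that lemma then satisfy $\kappa^2/4\le\|x\|\le2s$.

Multiply $\psi$ by a smooth radial cutoff that equals 1 on this annulus and is supported in $\{\kappa^2/8<\|x\|<4s\}$. The product $\tilde\psi$ is $c_8$-Lipschitz. With $K_0=32s/\kappa^2$ and $\ell_t=K_0^t\delta/r$, set
$$f(x)=\frac\lambda{c_8}\sum_{t\ge0}\ell_t\,\tilde\psi(x/\ell_t),\qquad x\in\mathbb R^b.$$
If $n$ is odd, first project onto $\mathbb R^b\subset\mathbb R^n$. The summands have disjoint supports, so $f$ is smooth and $\lambda$-Lipschitz.

Suppose that $P_k$ contains the origin-centered ball of radius $K_0^k\delta$ in $\mathbb R^b$, as $P_0$ does. Intersect $P_k$ with a $b/2$-dimensional subspace of $\mathbb R^b\cap\ker C$. All points of this slice are consistent with $y_k=0$. By (2) and the last claim of Lemma 4, $P_{k+1}$ contains the origin-centered ball of radius
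$$\frac{\lambda\kappa^2}{4c_8r}\,K_0^k\delta$$
in $\mathbb R^b$. By (9), this radius is at least $K_0^{k+1}\delta$ for small $c_7$. ∎

This plant satisfies Assumption 1 with $L=0$. No recursive framer of order $N$ is bounded for all inputs, so the observer-first step of [1], [2] is infeasible even with adaptive coordinates. Yet Theorem 1 gives a bounded joint design of order $n$. Hence the stable observer presupposed by the separation principle in [1, Lemma 1] is not necessary for bounded closed-loop framers.

## VI. Conclusion and Future Work

Joint design of a recursive framer and a controller was studied for fully actuated plants that are contractions after output injection. Static feedback was shown to keep a suitable framer bounded, even where observer-first design is impossible. For a fixed contraction rate and framers of polynomial order, the optimal worst-case width was shown to be doubly exponential in a power of $n$. That power is not determined here: for $N=n\lceil2\log n\rceil$, it lies between $1/2$ and $1$ up to logarithmic factors. Closing this gap, and extending Theorem 2 to sensors chosen after the plant, are left for future work.
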